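# A short proof of the strong stability radius bounds for multiobjective integer linear programming with parameterized optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a multiobjective integer linear program with a finite feasible set, whose objectives are split into groups. A solution is efficient if it is Pareto optimal for some group. For problems with at least one inefficient solution, Emelichev and Nikulin bounded the strong stability radius from below in arbitrary Hölder norms, determined when it is finite, and bounded it from above in that case. We give a short self-contained proof of their whole theorem. Minimizing a sum of objectives yields both the lower bound and the case of infinite radius, and a single family of matrices yields both upper bounds.

**Keywords:** multiobjective optimization, integer programming, Pareto set, strong stability radius, Hölder norms, scalarization.

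## 1 Introduction

The coefficients of an optimization model are seldom known exactly, so one wants to know how far they can move before the computed solutions become useless. For discrete problems, this question has been studied both through stability criteria and through numerical measures of stability (see the monograph [1]). The basic measure, the stability radius, goes back to Leontiev [2]. The *strong* stability radius of a multiobjective problem is the size of perturbation below which at least one efficient solution stays efficient. The surviving solution may depend on the perturbation.

Bounds on this radius were found for the Pareto set with the Chebyshev norm in [3], for Boolean problems with Hölder norms in [4], and for the set of extreme solutions in [5]. Emelichev and Nikulin [6, Theorem 1] covered these settings together by partitioning the objectives into groups. The Boolean case of their model is also treated in [7], and analogues for finite games appear in [8, 9].

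The only proof of the full theorem that we know of is the one in [6]. It uses five lemmas and quotes the external stability of the Pareto set. We prove the same theorem from Hölder's inequality and two lemmas of a few lines each. There are three simplifications.

- The case of infinite radius is settled by adding up the objectives of one group. This replaces Lemmas 4 and 5 of [6] and the exchange of quantifiers that follows them. The same sum supplies external stability.
- Both upper bounds are limits along one family of matrices, so the Boolean case needs no perturbation of its own.
- The lower bound is read off from any matrix that destroys all efficient solutions, with no case distinction.

Several ingredients are inherited. The use of Hölder's inequality together with external stability, matrices with equal rows, scaling towards zero, and the Boolean sign vector all occur in [6]. Finding Pareto optima by minimizing a sum of objectives is classical [10, 11]. It is also standard to view a stability radius as a distance; see [12, Lemma 2.2] for a recent single-objective statement. Our contribution is the shorter argument.

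Section 2 fixes the notation, and Section 3 gives the two lemmas. The theorem is stated and proved in Section 4. Section 5 records two consequences, which the proof does not need.

## 2 Main definitions and problem formulation

Let $X\subset\mathbf Z^n$ be a finite nonempty set, let $C\in\mathbf R^{m\times n}$, and consider the problem

$$Cx\to\min_{x\in X}.$$

Write $N_m=\{1,\dots,m\}$. For a matrix $D$, let $D_i$ be its $i$-th row and $D_I$ the submatrix formed by the rows indexed by $I$. Vectors are compared componentwise, and $[u]^+$ is the vector with components $\max\{0,u_i\}$.

Let $A$ be a matrix with $n$ columns. We say that $x'$ *dominates* $x$ under $A$ if $Ax'\le Ax$ and $Ax'\ne Ax$. The *Pareto set* $P(A)$ consists of the points of $X$ dominated by no point of $X$.

Fix a partition of $N_m$ into nonempty groups $I_1,\dots,I_s$. The set of *efficient solutions* for $D\in\mathbf R^{m\times n}$ is

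$$G(D)=\bigcup_{k\in N_s}P(D_{I_k}).$$

For $s=1$ this is the Pareto set. For $s=m$ it is the set of *extreme* solutions, those minimizing at least one objective. Throughout, $G=G(C)$.

The problem is *Boolean* if $X\subseteq\{0,1\}^n$, and *non-trivial* if $G\neq X$. It is *non-degenerate* if there are $z\in X\setminus G$ and $a\in\mathbf R^n$ such that

$$a^T(y-z)>0\quad\text{for all } y\in G. \tag{1}$$

Otherwise it is *degenerate*.

Fix $p,q\in[1,\infty]$, possibly equal, and define $p^*$ by $1/p+1/p^*=1$, where $1/\infty=0$. Matrices are measured by the norm

$$\|D\|_{pq}=\big\|(\|D_1\|_p,\dots,\|D_m\|_p)\big\|_q .$$

Hölder's inequality, applied to each row, gives

$$\|D_Iv\|_q\le\|D\|_{pq}\,\|v\|_{p^*}\qquad(v\in\mathbf R^n,\ \emptyset\neq I\subseteq N_m). \tag{2}$$

The *strong stability radius* $\rho$ is the supremum of all $\varepsilon>0$ such that $G\cap G(C+C')\ne\emptyset$ whenever $\|C'\|_{pq}<\varepsilon$. It is $0$ if there is no such $\varepsilon$. The condition on $\varepsilon$ says that the open ball of radius $\varepsilon$ about $C$ misses the set

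$$K=\{D\in\mathbf R^{m\times n}:\ G(D)\cap G=\emptyset\}.$$

Hence, with $\inf\emptyset=\infty$,

$$\rho=\inf_{D\in K}\|D-C\|_{pq}. \tag{3}$$

## 3 Lemmas

The first lemma produces Pareto optima, and the second produces matrices in $K$.

**Lemma 1.** *Let $A$ be a matrix with $n$ columns, and let $a^T$ be the sum of its rows. Let $S$ be either $X$ or $\{x\in X: Ax\le Ay\}$ for some $y\in X$. Then every minimizer of $a^Tx$ on $S$ belongs to $P(A)$. In particular, $S\cap P(A)\neq\emptyset$.*

*Proof.* A point of $X$ dominating a minimizer would lie in $S$ and have a smaller value of $a^Tx$. Minimizers exist because $S$ is finite and nonempty. $\square$

It follows that $G\ne\emptyset$, and so $C\notin K$.

**Lemma 2.** *Suppose that $z\in X\setminus G$ and $a\in\mathbf R^n$ satisfy (1), and put*

$$\delta=\max_{y\in G}\ \max_{i\in N_m}\frac{C_i(z-y)}{a^T(y-z)}.$$

*Then $\rho\le\min\{\|C\|_{pq},\ \delta\, m^{1/q}\|a\|_p\}$.*

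*Proof.* Let $B$ be the $m\times n$ matrix with all rows equal to $a^T$. For $t>0$ and $\lambda>\delta$, the matrix $D=t(C+\lambda B)$ satisfies

$$D_i(z-y)\le t(\delta-\lambda)\,a^T(y-z)<0\qquad(y\in G,\ i\in N_m).$$

Thus $z$ dominates every $y\in G$ under every $D_{I_k}$, and $D\in K$. This forces $\delta\ge0$, since otherwise $t=1$, $\lambda=0$ would give $C\in K$. By (3),

$$\rho\le\|t(C+\lambda B)-C\|_{pq}.$$

Letting $t\to0$ gives $\rho\le\|C\|_{pq}$. Taking $t=1$ and letting $\lambda\to\delta$ gives $\rho\le\delta\|B\|_{pq}=\delta\,m^{1/q}\|a\|_p$. $\square$

## 4 Main result

For a non-trivial problem, put

$$\varphi=\max_{y\in G}\ \max_{k\in N_s}\ \min_{z\in X\setminus G}\frac{\|[C_{I_k}(z-y)]^+\|_q}{\|z-y\|_{p^*}},$$

$$\psi=n^{1/p}m^{1/q}\min_{z\in X\setminus G}\ \max_{y\in G}\ \max_{i\in N_m}\frac{C_i(z-y)}{\|z-y\|_1}.$$

The numbers $\rho,\varphi,\psi$ are $\rho_s^m(p,q),\varphi_s^m(p,q),\psi_s^m(p,q)$ of [6], where the maximum over $i\in N_m$ is written as $\max_{k\in N_s}\max_{i\in I_k}$.

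**Theorem 1** (Emelichev and Nikulin [6]). *Let the problem be non-trivial. For every partition $I_1,\dots,I_s$ of $N_m$ and all $p,q\in[1,\infty]$, the following hold.*

*(a) $0<\varphi\le\rho$.*

*(b) If the problem is non-degenerate, then $\rho\le\|C\|_{pq}$. Otherwise $\rho=\infty$.*

*(c) If the problem is Boolean, then $\rho\le\min\{\psi,\|C\|_{pq}\}$.*

*Proof.* (a) Take $y\in P(C_{I_1})$. Any $z\in X$ with $C_{I_1}z\le C_{I_1}y$ has $C_{I_1}z=C_{I_1}y$, and so lies in $P(C_{I_1})\subseteq G$. Hence $[C_{I_1}(z-y)]^+\ne0$ for all $z\in X\setminus G$, and $\varphi>0$.

Now let $y$ and $k$ attain the maxima in $\varphi$, and let $D\in K$. Lemma 1 gives $z\in P(D_{I_k})$ with $D_{I_k}z\le D_{I_k}y$. Then $z\notin G$ because $D\in K$, and $C_{I_k}(z-y)\le(C-D)_{I_k}(z-y)$. Therefore, by (2),

$$\varphi\le\frac{\|[C_{I_k}(z-y)]^+\|_q}{\|z-y\|_{p^*}}\le\frac{\|(C-D)_{I_k}(z-y)\|_q}{\|z-y\|_{p^*}}\le\|D-C\|_{pq}.$$

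By (3), $\varphi\le\rho$.

(b) The first assertion is contained in Lemma 2. For the second, suppose that $\rho<\infty$, so that there is a matrix $D\in K$. Let $a^T$ be the sum of the rows of $D_{I_1}$. By Lemma 1, all minimizers of $a^Tx$ on $X$ lie in $G(D)$, so none lies in $G$. Any such minimizer $z$ therefore satisfies (1), and the problem is non-degenerate.

(c) Let $z$ attain the minimum in $\psi$, and put $a_j=1-2z_j$ for $j\in N_n$. Then $\|a\|_p=n^{1/p}$, and $a^T(y-z)=\|y-z\|_1>0$ for all $y\in G$. So Lemma 2 applies, with $\delta\,m^{1/q}\|a\|_p=\psi$. $\square$

**Remark.** Summing the rows in (b) also avoids a gap in the proof of Lemma 5 of [6]. That proof assumes that each linear form attains its minimum over $X$ at a point of $G$. It infers that one point $y\in G$ satisfies $D_{I_k}y\le D_{I_k}x$ for all $x\in X\setminus G$, where $D$ is the perturbed matrix. However, the minimizing point can depend on the row.

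For example, take $X=\{(-1,0),(0,0),(1,0)\}$, $I_1=\{1,2\}$, $I_2=\{3\}$ and $C_1=C_2=-C_3=(1,0)$. Then $G=\{(\pm1,0)\}$ and the assumption holds. For $D_1=-D_2=(1,0)$ and $k=1$, no such $y$ exists. The theorem itself is unaffected, as the proof above shows.

## 5 Corollaries

The finiteness criterion has a geometric form.

**Corollary 1.** *A non-trivial problem has $\rho=\infty$ if and only if $X$ lies in the convex hull of $G$.*

*Proof.* By the separation theorem, a point $z$ lies outside the convex hull of the finite set $G$ exactly when some $a$ satisfies (1). Apply Theorem 1(b). $\square$

For extreme solutions, the construction of Lemma 2 can be applied to each row separately. In the Boolean case with $p=\infty$, this gives the radius exactly.

**Corollary 2.** *Let the problem be non-trivial and Boolean, with $s=m$, $p=\infty$ and $q\in[1,\infty]$. Then*

$$\rho=\|(\delta_1,\dots,\delta_m)\|_q,\qquad\text{where}\quad \delta_i=\min_{z\in X\setminus G}\ \max_{y\in G}\frac{C_i(z-y)}{\|z-y\|_1}.$$

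*Proof.* Since $G$ contains all minimizers of $C_ix$ on $X$, each $\delta_i$ is positive.

Let $D\in K$, and let $z$ minimize $D_ix$ on $X$. Then $z\notin G$, and for all $y\in G$,

$$C_i(z-y)\le(C_i-D_i)(z-y)\le\|D_i-C_i\|_\infty\|z-y\|_1 .$$

Thus $\delta_i\le\|D_i-C_i\|_\infty$ for every $i$, and (3) gives $\rho\ge\|(\delta_1,\dots,\delta_m)\|_q$.

Conversely, let $z^i$ attain the minimum in $\delta_i$, take $\lambda_i>\delta_i$, and put

$$D_i=C_i+\lambda_i(1-2z^i_1,\dots,1-2z^i_n).$$

Then $D_i(z^i-y)\le(\delta_i-\lambda_i)\|z^i-y\|_1<0$ for all $y\in G$ and $i\in N_m$. Hence $D\in K$ and $\rho\le\|(\lambda_1,\dots,\lambda_m)\|_q$. Let $\lambda_i\to\delta_i$ for every $i$. $\square$
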